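# How Many Samples Does It Take to Beat Greedy? A Quadratic Threshold for Adaptive Submodularity with Varying Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive submodular optimization with varying queries, one of $n$ items is selected at each of $k$ steps, from a set drawn i.i.d. from an unknown distribution. Fern et al. (2017) showed that the greedy policy earns a $1-1/e$ fraction of the value of the best policy that knows this distribution. We prove that, for $k\to\infty$ and $n\ge k^2$, this worst-case ratio cannot be raised by any fixed amount, even with unlimited computation and $o(k^2\log n)$ advance samples of the distribution. The threshold is tight: $O(\varepsilon^{-5}k^2\log n)$ samples give ratio $1-\varepsilon$ for every adaptive monotonic and adaptive submodular utility, whatever its range. Our hard instance has many states, so we also prove two weaker bounds with few states. With a single state, ratios above $1-10^{-4}$ require $\Omega(k^2\log n)$ samples. For the Gibbs error objective with binary labels, improving on $1-1/e$ by a fixed amount requires $\Omega(k\log n)$ samples.

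## 1. Introduction

A learner who relies on crowd workers cannot ask every question at every moment. Fern, Goetschalckx, Hamidi-Haines and Tadepalli (2017) model this by drawing the set of available queries afresh at each step, and they extend the $1-1/e$ guarantee of Golovin and Krause (2011) to this model. They stress an asymmetry in their result: the benchmark knows the distribution $P_c$ of the available sets, while the greedy policy makes no use of it.

This asymmetry suggests that the guarantee can be improved. A policy sees a new draw from $P_c$ at every step, and a platform may also hold records of earlier sessions. With enough data and computation, one could estimate $P_c$ and plan ahead. We ask how much data this takes.

Our main result is that, with $n$ items and a budget of $k$ single-item queries, it takes $\Theta(k^2\log n)$ samples when $k$ is large and $n\ge k^2$. Well below this number, the best worst-case ratio of any policy is $1-1/e+o(1)$ (Theorem 6). Well above it, the ratio is $1-o(1)$ (Theorem 10). Thus complete availability records from $o(k\log n)$ earlier sessions are of no help in the worst case.

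In our hard instance, valuable items appear only a constant number of times per session in expectation. A good policy prepares for them with $\Theta(k)$ queries that yield information but no utility. Each of these queries is a separate decision that must be learned from the rare appearances. The instance uses an exponentially large set of states. We therefore also give weaker bounds for ordinary submodular functions (Theorem 7) and for multi-label learning with binary labels (Theorem 12). Single items are a special case of query sets, so the lower bounds also apply to the query-set model of Fern et al. Our upper bound is for single-item queries.

The classical barriers at $1-1/e$ concern function evaluations (Nemhauser and Wolsey, 1978) or running time (Feige, 1998). The closest to our setting is due to Kapralov, Post and Vondrák (2013), who show that $1-1/e$ cannot be beaten efficiently in online welfare maximization with i.i.d. arrivals unless NP = RP. These results do not constrain a policy that knows the utility and has unlimited time. A statistical barrier of our kind is known for selecting one of $k$ i.i.d. numbers. There, $o(k)$ samples do not improve the ratio $1/e$ (Correa et al., 2019), while $O_\varepsilon(k)$ samples come within $\varepsilon$ of the ratio for a known distribution (Rubinstein et al., 2020). Our threshold is quadratic in the horizon.

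Our upper bound uses the sampled Bellman operator for stochastic action sets (Boutilier et al., 2018), with fresh samples at each step. Learning in Markov decision processes with exogenous i.i.d. inputs has been studied with additive error (Wan et al., 2024; Pla et al., 2026). We need a multiplicative guarantee against the optimal online policy, which can be out of reach of samples when the inputs are not identically distributed (Cristi and Ziliotto, 2024). The new ingredient here is Lemma 8, which uses adaptive submodularity to remove the dependence on the range of the utility.

## 2. Adaptive Submodular Optimization with Sampled Availability

We first fix the model. We then construct an availability distribution that is hard to learn, derive the lower bounds, and finish with the matching upper bound.

### 2.1. The Model

Let $E$ be a set of at most $n$ items and $O$ a finite set of states. A realization $\phi:E\to O$ is drawn from a known prior $P_o$. A partial realization $\psi$ is a set of item-state pairs that has positive probability. The utility $f:2^E\times O^E\to\mathbb R_{\ge0}$ satisfies $f(\emptyset,\phi)=0$, and
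$$\Delta(x|\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{x\},\phi)-f(\mathrm{dom}(\psi),\phi)\mid\psi\big].$$

**Definition 1** (Golovin and Krause, 2011) *The utility is* adaptive monotonic *if $\Delta(x|\psi)\ge0$ always, and* adaptive submodular *if $\Delta(x|\psi')\le\Delta(x|\psi)$ whenever $\psi\subseteq\psi'$.*

We call $(f,P_o)$ *admissible* if both properties hold.

Nonempty sets $C_1,\dots,C_k\subseteq E$ are drawn i.i.d. from $P_c$, independently of $\phi$. At step $t$ a policy sees $C_t$, selects $x_t\in C_t$ and observes $\phi(x_t)$. It may randomize and use its entire history. Its value is $V=\mathbb E f(\{x_1,\dots,x_k\},\phi)$. We write OPT for the largest value of a policy that knows $P_c$.

**Definition 2** *A* $T$-sample learner *is a policy that knows $f$, $P_o$ and $k$, and receives $T$ independent draws from $P_c$ in advance. Its computation is unrestricted. The* minimax ratio *$\rho(n,k,T)$ is the supremum of all $\rho$ such that every admissible pair on at most $n$ items has a $T$-sample learner with value at least $\rho\cdot\mathrm{OPT}$ for every $P_c$.*

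A *selection procedure* is any randomized rule that selects a bounded number of items and learns about $\phi$ only through their states. Given its history, $\phi$ follows the prior conditioned on the current partial realization. Its value is therefore
$$V=\mathbb E\sum_t\Delta(x_t|\psi_{t-1}),\tag{1}$$
where $\psi_{t-1}$ holds the first $t-1$ observations. The next lemma is the concatenation argument of Golovin and Krause (2011).

**Lemma 3** *Let $(f,P_o)$ be admissible. Run two selection procedures, of values $V_1$ and $V_2$, on the same $\phi$ with independent randomness. If the first ends with $\psi$ and the second selects $x_1,x_2,\dots$, then $V_2\le V_1+\mathbb E\sum_t\Delta(x_t|\psi)$.*

**Proof** Consider the expected utility of the union of the two selected sets. Running the second procedure first shows, by adaptive monotonicity, that it is at least $V_2$. In the opposite order, adaptive submodularity bounds the marginal benefit of $x_t$ by $\Delta(x_t|\psi)$. ■

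Define
$$Y_\psi(C)=\max_{x\in C}\Delta(x|\psi),\qquad \mu_\psi=\mathbb E_{C\sim P_c}Y_\psi(C).$$
The greedy policy selects an item attaining $Y_{\psi_{t-1}}(C_t)$. If $G_t$ is its value after $t$ steps, then $G_{t+1}-G_t=\mathbb E\mu_{\psi_t}$. Lemma 3 gives $\mathrm{OPT}\le G_t+k(G_{t+1}-G_t)$. This recovers the bound $\rho(n,k,0)\ge1-1/e$ of Fern et al. (2017, Theorem 14). The increments are nonincreasing, so the final greedy partial realization $\psi$ satisfies
$$k\,\mathbb E\mu_\psi\le G_k\le\mathrm{OPT}.\tag{2}$$

### 2.2. Planted Offers

Fix integers $d\ge1$ and $q\ge2$, and numbers $p\in(0,1]$ and $\beta\in(0,1)$. The elements of $[d]\times[q]$ are called *groups*, and $\{j\}\times[q]$ is *block* $j$. A hidden vector $h\in[q]^d$ marks one group in each block.

An *offer* is a random set of groups. With probability $1-p$ it is empty. Otherwise a block $j$ is chosen uniformly, and the offer contains the marked group $(j,h_j)$ together with each other group of that block independently with probability $\beta$. Given $h$, different offers are independent.

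**Lemma 4** *Let $h$ be uniform. Let $W$ be a set of groups determined by $N$ offers and by side information that is independent of $h$ and all offers. If $\mathbb E|W|\le w$, then a further offer $A$ satisfies*
$$\Pr(A\cap W\ne\emptyset\mid A\neq\emptyset)\le\eta(w,N):=\frac{2\beta w}{d}+\frac1{\beta\sqrt q}+\frac{2Np\ln(1/\beta)}{d\ln q}.$$

**Proof** Let $K_j$ be the number of the $N$ offers that are nonempty and lie in block $j$. Let $I_j$ be their intersection, or the whole block if $K_j=0$. The likelihood of an offer is the same whichever of its members is marked. Hence, given the $N$ offers and the side information, the marked group of block $j$ is uniform on $I_j$.

Let $w_j$ be the number of groups of $W$ in block $j$. A further offer in that block meets $W$ with conditional probability at most
$$\beta w_j+\min\{1,w_j/|I_j|\}\le2\beta w_j+\mathbf 1[\,|I_j|<1/\beta\,].\tag{3}$$

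Given $K_j$, the variable $|I_j|-1$ is binomial with parameters $q-1$ and $z=\beta^{K_j}$. Thus
$$\mathbb E\big[1/|I_j|\;\big|\;K_j\big]=\frac{1-(1-z)^q}{qz}\le\frac1{qz}.$$
If $z\ge q^{-1/2}$, Markov's inequality bounds the conditional probability of $|I_j|<1/\beta$ by $1/(\beta\sqrt q)$. Otherwise $K_j>\ln q/(2\ln(1/\beta))$. Since $\mathbb EK_j=Np/d$, the probability of this case is at most the last term of $\eta$. Taking expectations in Equation 3 and averaging over $j$ proves the lemma. ■

### 2.3. The Lower Bound

Fix integers $r,M\ge2$. Each group $g$ has a *secret* $\theta_g\in[M]$. The secrets are uniform, mutually independent, and independent of $h$ and the offers. The items of group $g$ are as follows.

- There is one *probe*, whose state is $\theta_g$.
- There are $M$ *prizes* $(g,i)$, $i\in[M]$. A prize is *good* if $i=\theta_g$ and *bad* otherwise. The state of a bad prize is a fixed symbol. The state of a good prize is the entire vector $\theta$.

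If $S$ contains $s^+$ good prizes and $s^-$ bad prizes, we set
$$f(S,\phi)=1-\Big(1-\frac1r\Big)^{s^-}\Big(1-\frac{s^+}r\Big)_+,\tag{4}$$
where $z_+=\max\{z,0\}$. Thus $r$ good prizes are worth $1$, while $r$ bad prizes are worth about $1-1/e$.

One might expect a probe to raise the marginal benefit of the prize that it identifies as good, which would violate adaptive submodularity. The states are chosen to prevent this. States that disclose hidden structure play a similar role in the batch lower bound of Esfandiari et al. (2021).

**Lemma 5** *The utility in Equation 4, with this prior, is admissible.*

**Proof** Fix $\phi$. A probe, or an item already in $S$, adds nothing. A new bad prize and a new good prize add, respectively,
$$\frac1r\Big(1-\frac1r\Big)^{s^-}\Big(1-\frac{s^+}r\Big)_+\qquad\text{and}\qquad\frac1r\Big(1-\frac1r\Big)^{s^-}\mathbf 1[s^+<r].$$
Both expressions are nonnegative and nonincreasing in $s^-$ and $s^+$. So $f(\cdot,\phi)$ is monotone and submodular.

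Any $\psi$ determines $s^-$ and $s^+$ for its domain. If $s^+=0$, the two expressions coincide. If $s^+\ge1$, then $\psi$ determines $\phi$. In both cases the gain from adding $x$ is the same for all realizations consistent with $\psi$, and so equals $\Delta(x|\psi)$. In particular $\Delta(x|\psi)\ge0$. Given $\psi\subseteq\psi'$, choose a realization $\phi$ consistent with $\psi'$. Submodularity of $f(\cdot,\phi)$ gives $\Delta(x|\psi')\le\Delta(x|\psi)$. ■

We can now prove the main result.

**Theorem 6** *For every $\varepsilon\in(0,1)$ there are $c,B>0$ such that, whenever $k\ge B$, $n\ge Bk$ and $T\le c\,k^2\ln(n/k)$,*
$$\rho(n,k,T)\le1-1/e+\varepsilon.$$

**Proof** Put $\delta=\varepsilon/12$ and
$$r=\lceil\delta^{-2}\rceil,\quad M=\lceil r/\delta\rceil,\quad\beta=\frac{\delta^2}r,\quad p=\frac rk,\quad d=\lceil\delta k\rceil,\quad q=\Big\lfloor\frac n{k(M+1)}\Big\rfloor.$$
For large $B$ we have $p\le1$, $d\le k$ and $\ln q\ge\frac12\ln(n/k)\ge1$. There are $dq(M+1)\le n$ items.

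The set $C_t$ consists of all probes and all prizes of the groups in an offer $A_t$. Only $P_c$ depends on $h$. The pair $(f,P_o)$ does not.

*The value of knowing $h$.* Consider the policy that probes the $d$ marked groups in its first $d$ steps. Afterwards it selects the good prize of the marked group in every nonempty offer, and a probe at all other steps.

Let $K'$ count the nonempty offers in the last $k-d$ steps, and let $J$ count the pairs of them that lie in the same block. The policy obtains no bad prize and at least $K'-J$ distinct good prizes. We have $\mathbb EK'=r(1-d/k)$, $\mathrm{Var}\,K'\le r$ and $\mathbb EJ\le r^2/(2d)$. For every $h$, and for large $B$,
$$\mathrm{OPT}\ge1-\frac{\mathbb E(r-K')_++\mathbb EJ}r\ge1-\frac dk-\frac1{\sqrt r}-\frac r{2d}\ge1-3\delta.\tag{5}$$

*The value of a learner.* Let $h$ be uniform. Let $W_t$ be the set of groups from which the learner selected an item before step $t$. It has at most $k$ members. It is determined by the $T+t-1$ earlier offers, by $\theta$, and by the learner's random seed. Lemma 4 gives
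$$\Pr(A_t\cap W_t\ne\emptyset)\le p\,\eta,\qquad\text{where }\eta=\eta(k,T+k).$$

Now condition on the seed, all offers, and the observations before step $t$, and suppose that no good prize has yet been selected. These observations constrain only the secrets of groups in $W_t$. A prize selected from any other group is therefore good with probability $1/M$.

Consequently, the first good prize is selected at step $t$ with probability at most $p(\eta+1/M)$. Summing over $t$, the probability of ever selecting a good prize is at most
$$r\eta+\frac rM\le2\delta+\frac r{\beta\sqrt q}+\frac{4r^2\ln(1/\beta)}\delta\cdot\frac{T+k}{k^2\ln(n/k)}+\delta\le5\delta.\tag{6}$$
The last inequality holds for small $c$ and large $B$, because $r$, $M$ and $\beta$ depend only on $\varepsilon$.

Let $K\sim\mathrm{Bin}(k,p)$ count the nonempty offers among $A_1,\dots,A_k$. Without a good prize, the utility is at most $1-(1-1/r)^K$. Moreover,
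$$\mathbb E(1-1/r)^K=(1-p/r)^k=(1-1/k)^k.\tag{7}$$
The learner's value, averaged over $h$, is thus at most $1-(1-1/k)^k+5\delta\le1-1/e+6\delta$. The same bound holds for some fixed $h$. By Equation 5, the ratio for that $h$ is at most
$$\frac{1-1/e+6\delta}{1-3\delta}\le1-\frac1e+\varepsilon.\qquad■$$

The three factors in the threshold can be read off the proof. A nonempty offer takes $\Theta(k)$ draws to appear, there are $\Theta(k)$ blocks, and locating one marked group takes $\Theta(\log q)$ offers in its block.

### 2.4. Extension to Utilities with a Single State

When $|O|=1$, an admissible utility is an ordinary monotone submodular function. Near-optimality still requires a quadratic number of samples. We show this by planting many small bumps on a concave function, in the spirit of Nemhauser and Wolsey (1978) and Balcan and Harvey (2011). We have not optimized the constants.

**Theorem 7** *For all sufficiently large $k$ and all $n\ge k^2$, there is a monotone submodular function on at most $n$ items for which every learner with $T\le\frac1{10}k^2\ln n$ samples has value at most $(1-10^{-4})\mathrm{OPT}$ under some $P_c$.*

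**Proof** Let $U$ be a set of $\lceil n/2\rceil$ *small* items. A random $k$-subset of $U$ shares at least $k/2$ items with a fixed one with probability at most $2^k(2k/n)^{k/2}\le n^{-k/5}$. Put $d=\lfloor\frac k5\log_2n\rfloor$. Choosing sets one at a time, we obtain $k$-subsets $Z_\sigma$, $\sigma\in\{0,1\}^d$, whose pairwise symmetric differences have size greater than $k$. Add $2d$ *large* items $(j,a)\in[d]\times\{0,1\}$. For large $k$ the total number of items is at most $n$.

*The function.* For $S\subseteq U$ and a large item $x=(j,a)$, define
$$u(S)=1-\Big(1-\frac{|S|}{2k}\Big)_+^2,\qquad b_x(S)=\sum_{\sigma:\,\sigma_j=a}\Big(\frac14-\frac{|S\triangle Z_\sigma|}k\Big)_+^2,\qquad g_x=4u+b_x.$$

On the four sets formed by adding a subset of two given items to $S$, at most one $\sigma$ contributes to $b_x$. On $z\ge0$, the function $(1/4-z)_+^2$ is $\frac12$-Lipschitz and has a $2$-Lipschitz derivative. So the first and second differences of $b_x$ at $S$ are at most $1/(2k)$ and $2/k^2$ in absolute value. They vanish unless $|S|<5k/4$. In that range, the first differences of $u$ are at least $1/(4k)$ and its second differences equal $-1/(2k^2)$.

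It follows that $g_x$ is submodular, and that its marginal values lie between $2$ and $6$ times those of $u$. Also $4u\le g_x\le g_x(U)=4$. For a set $L$ of large items, put
$$f(S\cup L)=\begin{cases}6u(S)&L=\emptyset,\\4+g_x(S)&L=\{x\},\\8&|L|\ge2.\end{cases}$$
For fixed $L$ this is submodular in $S$. The marginal value of a small item is nonnegative and does not increase as $L$ grows. The marginal value of a new large item is at least $4-2u(S)$ when $L=\emptyset$, lies in $[0,4-4u(S)]$ when $|L|=1$, and is $0$ afterwards. Hence all first differences of $f$ are nonnegative and all second differences are nonpositive.

*The distribution.* Fix a hidden $\sigma$. The small items are always available. With probability $1/k$, the item $(j,\sigma_j)$ is also available, for a uniform $j$. Let $K$ count the steps at which a large item is available. The utility of any policy is at most $v_K$, where
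$$v_0=\tfrac92,\qquad v_1=7+\tfrac1{16},\qquad v_K=8\ \text{ for }K\ge2.$$
A policy that knows $\sigma$ can take every large item that appears and otherwise take new items of $Z_\sigma$. It earns $v_K-O(1/k)$ unless the first two large items coincide, which has probability at most $1/d$. Thus $\mathrm{OPT}\ge\mathbb Ev_K-O(1/k)$.

*The learner.* Let $\sigma$ be uniform. Consider the event that $K=1$, that the large item $x=(j,\sigma_j)$ appears at a step $t>3k/4$, and that the index $j$ occurs in no sample. Since $T\le kd/2$, this event has probability at least $\frac1e\cdot\frac14\cdot\frac12$.

On this event, $\sigma_j$ is uniform and independent of the set $S'$ selected before step $t$. A learner that declines $x$ earns at most $9/2$. A learner that takes $x$ adds fewer than $k/4$ further items. Its final value of $b_x$ is then positive only if some $Z_\tau$ with $\tau_j=\sigma_j$ has $|S'\triangle Z_\tau|<k/2$. At most one $\tau$ satisfies this distance condition. So with conditional probability at least $1/2$, the utility is at most $7$.

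For some $\sigma$, the learner's value is therefore at most $\mathbb Ev_K-1/(256e)$. The theorem follows because $\mathrm{OPT}\le8$ and $1/(2048e)>10^{-4}$. ■

### 2.5. A Matching Upper Bound

Throughout this section $(f,P_o)$ is admissible. Algorithm 1 performs backward induction with a separate sample for each step. It is not computationally efficient.

**Algorithm 1** Planning with Sampled Item Sets

1. **Input:** independent samples $D_1,\dots,D_k$, each consisting of $m$ draws from $P_c$.
2. Set $\hat V_{k+1}\equiv0$.
3. **for** $t=k$ down to $1$ and every $\psi$ **do**
   - $\hat Q_t(\psi,x)=\Delta(x|\psi)+\mathbb E[\hat V_{t+1}(\psi\cup\{(x,\phi(x))\})\mid\psi]$, with the expectation over $\phi$
   - $X_{t,\psi}(C)=\max_{x\in C}\hat Q_t(\psi,x)$
   - $\hat V_t(\psi)=\frac1m\sum_{C\in D_t}X_{t,\psi}(C)$
4. **Output:** the policy $\hat\pi$ that selects a maximizer of $\hat Q_t(\psi_{t-1},\cdot)$ in $C_t$, breaking ties in a fixed order.

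We will express the estimation error as a small, history-dependent change of $P_c$. Pinsker's inequality would bound the effect of such a change in terms of the largest possible total gain, which can be far greater than OPT. The next lemma needs only a bound on single items. Its proof is in Appendix A.

**Lemma 8** *Suppose that $Y_\emptyset(C)\le b$ on the support of $P_c$, and let $0<\delta\le1/2$. Let a deterministic policy have value $V$. Let $V'$ be its value when each $C_t$ is instead drawn from a distribution $P'_t$ determined by the history before step $t$. If $\sum_t\mathrm{KL}(P_t'\|P_c)\le\delta^2/2$ on every history, then*
$$V'\le V+\delta\big(4\,\mathrm{OPT}+b\ln(1/\delta)+b\delta^2\big).$$

**Lemma 9** *Let $b$ and $\delta$ be as in Lemma 8, and let $m\ge4\delta^{-2}\big(k\ln(3n)+\ln(k/\delta)\big)$. Then the value of $\hat\pi$, averaged over the samples, is at least $(1-4\delta)\mathrm{OPT}-3\delta b\ln(1/\delta)$.*

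**Proof** The sample $D_t$ is independent of $\hat Q_t$. Backward induction and Jensen's inequality for the maximum therefore give $\mathbb E\hat V_1(\emptyset)\ge\mathrm{OPT}$.

Among distributions under which $X_{t,\psi}$ has mean $\hat V_t(\psi)$, let $P'_{t,\psi}$ minimize $\mathrm{KL}(\cdot\|P_c)$, and let $I_t(\psi)$ be the minimum. It is finite, because the empirical distribution of $D_t$ is feasible. By backward induction, $\hat V_1(\emptyset)$ is exactly the value of $\hat\pi$ when $C_t$ is drawn from $P'_{t,\psi_{t-1}}$.

Given $D_{t+1},\dots,D_k$, the function $X_{t,\psi}$ is fixed, and $I_t(\psi)$ is its Cramér rate function evaluated at its sample mean (Dembo and Zeitouni, 1998, Section 2.1). Chernoff's bound on each side of the mean gives $\Pr(I_t(\psi)\ge z)\le2e^{-mz}$ under this conditioning. Hence
$$\mathbb E\big[e^{mI_t(\psi)/2}\mid D_{t+1},\dots,D_k\big]\le1+\int_1^\infty2y^{-2}\,dy=3.$$

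Fix $\phi$ and a sequence of $k$ items, which fixes $\psi_0,\dots,\psi_{k-1}$. Integrating over $D_1$, then $D_2$, and so on, gives $\mathbb E\exp\big(\frac m2\sum_tI_t(\psi_{t-1})\big)\le3^k$. A union bound over the at most $n^k$ sequences shows that, for every $\phi$,
$$\Pr\Big(\sum_tI_t(\psi_{t-1})>\frac{\delta^2}2\text{ for some sequence}\Big)\le(3n)^ke^{-m\delta^2/4}\le\frac\delta k.\tag{8}$$

Modify the process so that it uses $P_c$ from the first step at which the cumulative divergence would exceed $\delta^2/2$. The sum in Equation 1 lies in $[0,kb]$. By Equation 8, the modification therefore changes the value, averaged over the samples, by at most $\delta b$.

Lemma 8 applies to the modified process for every outcome of the samples. The average value of $\hat\pi$ under $P_c$ is thus at least
$$\mathrm{OPT}-\delta b-\delta\big(4\,\mathrm{OPT}+b\ln(1/\delta)+b\delta^2\big).$$
The lemma follows since $1+\delta^2\le2\ln(1/\delta)$. ■

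It remains to handle items that are very valuable but too rare to be sampled.

**Theorem 10** *There is an absolute constant $B$ such that $\rho(n,k,T)\ge1-\varepsilon$ for all $n\ge2$, $k\ge1$, $\varepsilon\in(0,1)$ and $T\ge B\varepsilon^{-5}k^2\ln n$.*

**Proof** Put $a=\lceil12/\varepsilon\rceil$ and $\delta=c\,\varepsilon^{9/4}$ for a small absolute constant $c$. Let $m$ be the least integer allowed by Lemma 9.

*The learner.* Let $b$ be the maximum of $Y_\emptyset$ over $ak$ samples. Call a set $C$ *heavy* if $Y_\emptyset(C)>b$, and *light* otherwise. Take $2km$ further samples and run Algorithm 1 on the first $km$ light ones. If there are too few, act arbitrarily. Follow $\hat\pi$ until a heavy set $C$ appears. At that step select an item attaining $Y_\emptyset(C)$, and afterwards act arbitrarily. The number of samples used is $ak+2km=O(\varepsilon^{-5}k^2\ln n)$.

*The threshold.* Let $p$ be the probability of a heavy set, given $b$. By exchangeability, $\mathbb Ep\le1/(ak+1)$.

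Next consider the selection procedure that privately draws $k$ sets and selects from their union one item with the largest $\Delta(x|\emptyset)$. Comparing it with the greedy policy through Lemma 3 and Equation 2 gives $\mathbb E\max_{t\le k}Y_\emptyset(C_t)\le2\,\mathrm{OPT}$. Splitting the $ak$ samples into $a$ batches, we conclude that
$$\mathbb E[kp]\le1/a,\qquad\mathbb Eb\le2a\,\mathrm{OPT}.\tag{9}$$

*The optimum.* Fix $b$. Let $P_L$ be $P_c$ conditioned on light sets, let $\mathrm{OPT}_L$ be the optimum under $P_L$, and put $H=k\,\mathbb E[Y_\emptyset(C)\mathbf 1(C\text{ is heavy})]$.

Condition the optimal policy's run on the positions and contents of the heavy sets. It remains a selection procedure, and the other sets are i.i.d. from $P_L$. If there is no heavy set, its conditional value is at most $\mathrm{OPT}_L$. Otherwise, comparison with the greedy policy for $P_L$ bounds that value by $2\,\mathrm{OPT}_L$ plus the sum of $Y_\emptyset$ over the heavy sets. The second case has probability at most $kp$, so
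$$\mathrm{OPT}\le(1+kp)\,\mathrm{OPT}_L+H.\tag{10}$$

*The learner's value.* By Markov's inequality, there are enough light samples with probability at least $(1-2p)_+$. In that case the samples used are i.i.d. from $P_L$.

If no heavy set appears during the $k$ steps, the learner earns the value of $\hat\pi$ under $P_L$. Given that the first heavy set is $C$ and appears at step $t$, the learner is a selection procedure that always selects a fixed item attaining $Y_\emptyset(C)$. Moving that selection to the front and using adaptive monotonicity shows that its conditional value is at least $Y_\emptyset(C)$. Summed over $t$ and $C$, these cases contribute at least $(1-p)^kH$.

By Lemma 9 and Equation 10, the learner's value given $b$ is at least
$$(1-2p)_+(1-kp)_+(1-4\delta)(\mathrm{OPT}_L+H)-3\delta b\ln\tfrac1\delta\;\ge\;(1-4\delta-4kp)\,\mathrm{OPT}-3\delta b\ln\tfrac1\delta.$$
By Equation 9, its ratio is at least $1-4\delta-4/a-6a\delta\ln(1/\delta)$. This is at least $1-\varepsilon$ when $c$ is small enough. ■

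Theorems 6 and 10, together with the greedy guarantee, locate the threshold.

**Corollary 11** *Let $k\to\infty$ with $n\ge k^2$. If $T/(k^2\ln n)\to0$, then $\rho(n,k,T)\to1-1/e$. If $T/(k^2\ln n)\to\infty$, then $\rho(n,k,T)\to1$.*

## 3. Application: Active Multi-Label Learning

In the application of Fern et al. (2017), items are instance-label pairs with binary states. The utility is
$$f(S,\phi)=\Pr_{\phi'\sim P_o}(\phi'\text{ differs from }\phi\text{ on }S).$$
Its expectation is the policy Gibbs error. This utility is admissible, and its greedy policy is the maximum Gibbs error criterion (Golovin and Krause, 2011; Cuong et al., 2013). Theorem 10 applies to it, but the instance of Theorem 6 is not of this form. A single block of planted offers gives the following bound.

**Theorem 12** *For every $\varepsilon\in(0,1)$ there are $c,B>0$ with the following property. For all $k,n\ge B$, there is a prior on at most $n$ binary labels such that every learner with $T\le c\,k\ln n$ samples has policy Gibbs error at most $(1-1/e+\varepsilon)\mathrm{OPT}$ under some $P_c$.*

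**Proof** Put $\delta=\varepsilon/12$, $r=\lceil\delta^{-2}\rceil$ and $q=\lfloor(n-1)/r\rfloor$. There are $q$ instances with $r$ labels each, and one dummy item whose state is always $0$. With probability $1-\delta$, all labels are $0$. Otherwise each instance independently has exactly one positive label, chosen uniformly.

Identify the instances with groups, and draw offers with $d=1$, $p=r/k$ and $\beta=\delta/r^2$. The available items are the dummy and all labels of the offered instances.

With its seed and all sets fixed, a policy is a decision tree. Its Gibbs error is the probability that two independent realizations reach different leaves. Let $S$ be the set it selects when every answer is $0$, and let $s_g$ be the number of labels of instance $g$ in $S$. If exactly one of the two realizations is all zero, they reach different leaves with probability
$$F(S)=1-\prod_g(1-s_g/r).$$
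The value of any policy therefore lies between $2\delta(1-\delta)\,\mathbb EF(S)$ and this quantity plus $\delta^2$.

Let $K$ count the nonempty offers in the $k$ steps. A policy that knows $h$ can query a new label of the marked instance at each of them, until none remain. It achieves $\mathbb EF(S)=\mathbb E\min\{K,r\}/r\ge1-1/\sqrt r\ge1-\delta$.

For a learner, let $h$ be uniform and consider the run in which every answer is $0$. Let $W_t$ be the set of instances queried before step $t$, so that $\mathbb E|W_t|\le r$. If no offer $A_t$ meets $W_t$, then $F(S)\le1-(1-1/r)^K$. For small $c$ and large $B$, Lemma 4 and Equation 7 give
$$\mathbb EF(S)\le1-(1-1/k)^k+r\,\eta(r,T+k)\le1-1/e+5\delta.$$
For some $h$, the ratio is therefore at most $(1-1/e+6\delta)/(1-\delta)\le1-1/e+\varepsilon$. ■

## 4. Conclusions

The $1-1/e$ guarantee for varying queries is the limit of what the available information permits, even with unlimited computation. For large $k$ and $n\ge k^2$, it remains the limit until the learner holds on the order of $k^2\log n$ samples. For single-item queries, the same order of samples suffices for any fixed ratio below $1$.

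Three questions remain open. We do not know whether fewer samples suffice to beat $1-1/e$ when the number of states is bounded, although Theorem 7 rules this out for near-optimality. For the Gibbs error, our bounds leave a gap between $k\log n$ and $k^2\log n$. Finally, we have not determined the best dependence on $\varepsilon$ in Theorem 10.

## Appendix A. Proof of Lemma 8

**Proof** We bound $V'-V$ by $\delta$ times the value of a third selection procedure, and then compare that procedure with the greedy policy. We may assume $b>0$.

Write $\mathbb E'$ for expectation in the modified process, and $\mathbb E'_t$ for expectation over $C_t\sim P'_t$ given the history before step $t$. Put $\kappa_t=\mathrm{KL}(P'_t\|P_c)$ and
$$\Lambda_t=\prod_{i\le t}\frac{P_c(C_i)}{P'_i(C_i)},\qquad R=\sum_{t=1}^k\Delta(x_t|\psi_{t-1})\ge0.$$
Given $\phi$, the product $\Lambda_k$ is the likelihood ratio of the two processes on the support of the modified one. So $V\ge\mathbb E'[\Lambda_kR]$, and
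$$V'-V\le\mathbb E'[(1-\Lambda_k)R].\tag{11}$$

*A bounded martingale above $1-\Lambda_k$.* Define
$$\Gamma_t=(\Lambda_t-1-\ln\Lambda_t)+\Big(\frac{\delta^2}2-\sum_{i\le t}\kappa_i\Big)\ge0,\qquad N_t=\min\{1,\sqrt{2\Gamma_t}\}.$$
We have $\mathbb E'_t\Lambda_t\le\Lambda_{t-1}$ and $\mathbb E'_t[-\ln\Lambda_t]=-\ln\Lambda_{t-1}+\kappa_t$. Hence $\mathbb E'_t\Gamma_t\le\Gamma_{t-1}$. Since $N_t$ is a concave nondecreasing function of $\Gamma_t$, also $\mathbb E'_tN_t\le N_{t-1}$.

Moreover, $N_0=\delta$. We also have $N_k\ge1-\Lambda_k$, because $z-1-\ln z\ge(1-z)^2/2$ for $0<z\le1$.

Set $M_0=\delta$, and define $M_t$ by
$$1-M_t=(1-N_t)\,\frac{1-M_{t-1}}{\mathbb E'_t[1-N_t]}.$$
By induction, $0\le1-M_{t-1}\le1-N_{t-1}\le\mathbb E'_t[1-N_t]$. If the denominator vanishes, then $M_{t-1}=1$ and we set $M_t=1$. In all cases
$$N_t\le M_t\le1,\qquad\mathbb E'_tM_t=M_{t-1}.$$

*A third process.* The value of $M_t$ depends only on the earlier history and on $C_t$. It does not depend on the state observed at step $t$. We may therefore run the policy in a third process, which draws $C_t$ with probability $P'_t(C_t)M_t/M_{t-1}$. This is a selection procedure, and we write $\mathbb E''$ for its expectation.

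Given $\phi$, its likelihood ratio with respect to the modified process is $M_k/\delta\le1/\delta$. Equation 11 yields
$$V'-V\le\mathbb E'[M_kR]=\delta\,\mathbb E''R.\tag{12}$$

*Comparison with the greedy policy.* Run the greedy policy on the same $\phi$ with $k$ independent sets from $P_c$, and let $\psi$ be its final partial realization. By Equation 1 and Lemma 3,
$$\mathbb E''R\le G_k+\mathbb E''\sum_tY_\psi(C_t).\tag{13}$$

Condition on $\phi$ and $\psi$, and abbreviate $Y=Y_\psi$ and $\mu=\mu_\psi$. This conditioning does not change the rule by which $C_t$ is drawn in either process. On the support of $P_c$ we have $0\le Y\le b$.

We use the variational inequality $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^Z$, and the bound $e^z\le1+(e-1)z$ for $z\in[0,1]$. They give, in turn,
$$\mathbb E'_t\frac{Y(C_t)}b\le\kappa_t+(e-1)\frac\mu b,\qquad\mathbb E'_t\,e^{Y(C_t)/b}\le\exp\Big(2\kappa_t+\frac{3\mu}b\Big).$$
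Thus $\exp\sum_{i\le t}\big(Y(C_i)/b-2\kappa_i-3\mu/b\big)$ is a supermartingale in the modified process. Since $\sum_t\kappa_t\le\delta^2/2$ on every history,
$$\mathbb E'\exp\Big(\sum_t\frac{Y(C_t)}b\Big)\le\exp\Big(\delta^2+\frac{3k\mu}b\Big).$$
Jensen's inequality and the bound $1/\delta$ on the likelihood ratio now give
$$\mathbb E''\sum_tY(C_t)\le b\ln\mathbb E''\exp\Big(\sum_t\frac{Y(C_t)}b\Big)\le b\ln\frac1\delta+b\delta^2+3k\mu.$$

Average over $\phi$ and $\psi$. Equations 2 and 13 give $\mathbb E''R\le4\,\mathrm{OPT}+b\ln(1/\delta)+b\delta^2$, and Equation 12 completes the proof. ■
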